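# COMBINATORIAL DEPTH FUNCTIONS AND THE BEST POSSIBLE EFFICIENCY OF THEIR MEDIANS

Claude

*Autonomous unpublished manuscript*

A depth function is called combinatorial, or rank-based, if it depends only on the ways in which hyperplanes split the data and the point being ranked. The halfspace and simplicial depths are the leading examples. The best possible asymptotic efficiency of medians induced from such functions is determined in every fixed dimension $d\ge2$.

A convolution theorem is proved for all consistent combinatorial medians at any absolutely continuous distribution. Its bound is the information bound of the model generated by the projective group, and it is sharp whenever the point estimated has positive halfspace depth. A single combinatorial depth function, uniformly as close as desired to the halfspace depth, attains the bound at every absolutely continuous centrally symmetric distribution.

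At normal distributions the best possible efficiency relative to the mean is $(2d+4)/(2d+5)$, which is $8/9$ in the plane. The best efficiency that can be guaranteed over all absolutely continuous elliptical distributions with finite covariance is $(1-1/d)^2$.

*AMS subject classifications.* Primary 62H12, 62G20; secondary 62F35, 52C40.

*Key words and phrases.* Depth function, multivariate median, order type, projective equivariance, convolution theorem, adaptive estimation, relative efficiency.

## 1. Introduction

Notions of data depth fall into two groups. The halfspace depth of Tukey (1975), the peeling depth of Barnett (1976) and the simplicial depth of Liu (1990) use only the relative positions of points. They are combinatorially invariant [see Mosler (2013)] and in this respect extend univariate ranks. The projection depth and the Mahalanobis depth use distances as well.

Zuo (2003), Remark 2.1(iv), motivated projection depth in part by the observation that estimators induced from rank-based depths are less efficient. In his bivariate normal simulations the halfspace median has efficiency about 77%, while a suitably tuned projection median reaches about 91%. This leaves a basic question open. Is the loss a defect of the few rank-based depths that have been tried, or is it forced by the use of ranks? If it is forced, how large is it?

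Earlier asymptotic work treats one median at a time. See Bai and He (1999) and Massé (2002) for the halfspace median and Arcones, Chen and Giné (1994) for the simplicial median. Minsker and Yao (2026) recover full normal efficiency by applying halfspace depth to means of growing subsamples, which brings distances back in. We know of no earlier efficiency bound for the class of rank-based medians. This paper finds the exact one.

Two geometric facts are behind the answer. Relative positions are unchanged by projective maps; for projective equivariance of medians, see Welk (2019). In the other direction, Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec (2018) considered compactly supported planar measures that charge no line and whose supports have interior points. They proved that two such measures generating the same random order types are projectively equivalent. We need a version of this for a single sample in $\mathbb R^d$, with an error smaller than $n^{-1/2}$, and prove one as an auxiliary result.

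Section 2 defines combinatorial medians and projective information. Section 3 gives the convolution theorem, shows that its bound is attained, and evaluates the bound at normal and elliptical distributions. Section 4 contains concluding remarks. Proofs and auxiliary lemmas are collected in the Appendix.

## 2. Combinatorial depth functions and projective information

Throughout, $d\ge2$ is fixed and $X^n=(X_1,\dots,X_n)$ is a random sample from an absolutely continuous distribution $F$ on $\mathbb R^d$.

### 2.1. Definitions and examples

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with coordinates $z^0,\dots,z^d$ and basis $e_0,\dots,e_d$. Identify $\mathbb R^d$ with the hemisphere $\{z^0>0\}$ through
$$x\mapsto\hat x=(1,x')'\big/\sqrt{1+\|x\|^2}.$$
A nonsingular matrix $g$ of order $d+1$ defines the *projective map* $g\cdot z=gz/\|gz\|$ of $\mathbb S$. Affine maps of $\mathbb R^d$ are special cases.

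The *order type* of a configuration $z=(z_1,\dots,z_n)$ on $\mathbb S$ is the set of sign vectors
$$\big\{(\operatorname{sign}u'z_1,\dots,\operatorname{sign}u'z_n):u\in\mathbb R^{d+1}\big\}.$$
Write $z\sim w$ if $z$ and $w$ have the same order type. For points of $\mathbb R^d$, the order type lists all the ways in which a hyperplane can split them [cf. Goodman and Pollack (1983)]. Clearly $g\cdot z\sim z$.

A real function $D(x,X^n)$ is a *combinatorial depth function* if
$$D(x,X^n)=D(y,Y^n)\qquad\text{whenever }(x,X^n)\sim(y,Y^n).$$
No other property is required, and $D$ may depend on $n$ in any way. Its *median set* $M_n=M(X^n)$ is the set of maximizers of $D(\cdot,X^n)$ over the convex hull of the data. The *combinatorial median* $T_n=T(X^n)$ is the centroid of the convex hull of $M_n$. We call it *consistent for* $\theta$ if $\sup_{x\in M_n}\|x-\theta\|\to0$ in probability.

**EXAMPLE 2.1.** The halfspace depth $HD(x,X^n)$ is the smallest fraction of the data in a closed halfspace containing $x$. It is combinatorial. So are the simplicial and peeling depths, since the order type tells whether a point lies in the convex hull of given others. The projection depth is not combinatorial.

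If $g$ sends all the data into the hemisphere $\mathbb R^d$, it maps their convex hull onto that of their images. Hence
$$M(g\cdot X^n)=g\cdot M(X^n).\tag{2.1}$$
In particular $T_n$ is affine equivariant.

Call $\theta$ *admissible* for $F$ if every projective map that preserves $F$ fixes $\theta$. By (2.1), a combinatorial median can be consistent only for an admissible point. If $F$ is centrally symmetric, its center is admissible; see Step 1 in the proof of Theorem 3.2.

### 2.2. Projective information

A matrix $B$ of order $d+1$ generates the flow $e^{tB}\cdot z$. Its velocity in $\mathbb R^d$ is
$$v_B(x)=b+Ax-cx+(a'x)x\qquad\text{for }B=\begin{pmatrix}c&-a'\\ b&A\end{pmatrix}.$$
For a smooth function $\psi$ on $\mathbb S$, let $L_B\psi(z)$ be the derivative of $\psi(e^{tB}\cdot z)$ at $t=0$. Following Huber's (1964) treatment of location, define the *projective information*
$$I_F(B)=\sup_{\psi\in C^\infty(\mathbb S)}E\big[2L_B\psi(\hat X)-\psi(\hat X)^2\big]\in[0,\infty].\tag{2.2}$$
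It is convex and homogeneous of degree two in $B$. By the Riesz theorem, it is finite exactly when there is a *projective score* $s_B\in L^2(F)$ with
$$EL_B\psi(\hat X)=E\big[\psi(\hat X)s_B(X)\big]\qquad\text{for all smooth }\psi.\tag{2.3}$$
Then $Es_B=0$ and $I_F(B)=Es_B^2$. The projective scores form a finite-dimensional linear space.

Let $\theta$ be admissible. If $s_B=0$, the flow preserves $F$ (Lemma A.1), so $v_B(\theta)=0$. Hence there is a unique vector $\xi$ of projective scores such that $E[\xi s_B]=v_B(\theta)$ whenever $I_F(B)<\infty$. Its covariance matrix $\mathcal V=\mathcal V(F,\theta)$ satisfies
$$u'\mathcal Vu=\sup_B\big\{2u'v_B(\theta)-I_F(B)\big\},\tag{2.4}$$
and $u'\xi$ is the score of any maximizing $B$. Both $\xi$ and $\mathcal V$ are affine equivariant.

Suppose that $F$ is centrally symmetric about $\theta=0$, and put $\sigma=\operatorname{diag}(1,-I_d)$. Then $I_F(-\sigma B\sigma)=I_F(B)$. By convexity, $B$ may be replaced in (2.4) by $(B-\sigma B\sigma)/2$. It thus suffices to consider
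$$B_{a,b}=\begin{pmatrix}0&-a'\\ b&0\end{pmatrix},\qquad v_{a,b}(x)=b+(a'x)x.$$
Here $b$ is a shift. The vector $a$ skews the distribution and acts as a nuisance parameter.

**EXAMPLE 2.2.** Let $F$ have a finite mean and a positive, locally Lipschitz, spherically symmetric density $f$. Put $\ell=-\nabla\log f$ and $W=X'\ell(X)$. Integration by parts shows that the score of $B_{a,b}$ is
$$b'\ell(X)+(a'X)(W-d-1),$$
provided this is square integrable. Suppose that it is for all $a,b$. Since $EW=d$,
$$I_F(B_{a,b})=I_{11}\|b\|^2+2I_{12}\,a'b+I_{22}\|a\|^2,$$
where
$$I_{11}=\frac{E\|\ell\|^2}{d},\qquad I_{12}=\frac{\operatorname{Var}W-d}{d},\qquad I_{22}=\frac{E[\|X\|^2(W-d-1)^2]}{d}.$$
Therefore
$$\mathcal V=\big(I_{11}-I_{12}^2/I_{22}\big)^{-1}I_d.\tag{2.5}$$

**EXAMPLE 2.3.** For $F=N_d(0,I_d)$ we have $W=\|X\|^2$ and $I_{11}=I_{12}=1$. Weighting the $\chi^2_d$ density by $W/d$ gives the $\chi^2_{d+2}$ density, so $I_{22}=2(d+2)+1$. Hence
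$$\mathcal V=\frac{2d+5}{2d+4}\,I_d,\qquad \xi(x)=x-\frac{(\|x\|^2-d-2)\,x}{2d+4}.\tag{2.6}$$

## 3. Efficiency of combinatorial medians

### 3.1. A lower bound

The first result has the form of Hájek's (1970) convolution theorem. Regularity of the estimator need not be assumed, because (2.1) supplies it.

**THEOREM 3.1.** *Let $F$ be absolutely continuous and let $T_n$ be a combinatorial median that is consistent for $\theta$. Write*
$$\sqrt n\,(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\xi(X_i)+R_n.\tag{3.1}$$

(i) *Along any subsequence on which $R_n$ is tight, it is asymptotically independent of the family of sums $n^{-1/2}\sum_is_B(X_i)$. In particular, every limiting distribution of $\sqrt n(T_n-\theta)$ is the convolution of $N_d(0,\mathcal V)$ with another distribution.*

(ii) $\liminf_n nE\big(u'(T_n-\theta)\big)^2\ge u'\mathcal Vu$ *for every $u\in\mathbb R^d$.*

**REMARK 3.1.** (i) The bound holds at each single $F$, even if $D$ is designed with knowledge of $F$. There is no superefficiency. (ii) Nonnormal limits, such as that of the halfspace median, are covered. (iii) If $M_n$ has diameter $o_P(n^{-1/2})$, the centroid may be replaced by any point of $M_n$.

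### 3.2. Efficient medians

Theorem 3.1 uses only projective equivariance. A combinatorial depth function is subject to a much stronger restriction, since for each $n$ it distinguishes only finitely many configurations. The main theorem says that this costs nothing further.

**THEOREM 3.2.** *Let $d\ge2$.*

(i) *Let $F$ be absolutely continuous and let $\theta$ be an admissible point with positive halfspace depth. There is a combinatorial depth function, depending on $F$ and $\theta$, whose median is consistent for $\theta$ and satisfies (3.1) with $R_n=o_P(1)$.*

(ii) *For every $\varepsilon>0$ there is a combinatorial depth function $D^*$, symmetric in the observations and with $0\le D^*-HD\le\varepsilon$, that has the following property. For every absolutely continuous $F$ that is centrally symmetric about some $\theta$, the median $T_n^*$ of $D^*$ is consistent for $\theta$ and satisfies (3.1) with $R_n=o_P(1)$. Thus*
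$$\sqrt n\,(T_n^*-\theta)\xrightarrow{d}N_d\big(0,\mathcal V(F,\theta)\big).$$

No smoothness or moment condition is imposed. Part (ii) is a rank-based counterpart of the adaptive estimation of a center of symmetry in Stone (1975). It rests on the following fact.

**PROPOSITION 3.1.** *Let $d\ge2$ and let $F$ be absolutely continuous. There is a constant $C_F$ such that the following holds with probability tending to one. For every finite configuration $z$ on $\mathbb S$ that includes $\hat X_1,\dots,\hat X_n$ and every $w\sim z$, there is a projective map $g$ with*
$$\max_i\|g\cdot w_i-z_i\|\le C_F\,\frac{\log n}{n}.$$

We have not tried to optimize the rate, which is more than enough here.

We now describe $D^*$. Let $\mathcal H$ be the Hilbert sum of the tensor powers of $\mathbb R^{d+1}$ and let
$$\Phi(z)=\big(z^{\otimes k}/\sqrt{k!}\big)_{k\ge0}\in\mathcal H.$$
The map $\Phi$ is smooth, and the functions $\langle h,\Phi\rangle$ include all polynomials. For orthogonal $O$ we have $\Phi(Oz)=U_O\Phi(z)$, where $U_O$ is an isometry of $\mathcal H$. Call a distribution or configuration on $\mathbb S$ *isotropic* if the mean of $zz'$ is $I/(d+1)$.

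The construction has four ingredients:

- the point $o=0$ of $\mathbb R^d$;
- the map $\Psi(z)=\Phi(z)-\Phi(\sigma z)$;
- the space of matrices $\mathcal M=\{B_{a,b}:a,b\in\mathbb R^d\}$;
- the *aligned* configurations, namely the isotropic $\zeta\in\mathbb S^n$ whose mean is a positive multiple of $e_0$.

For aligned $\zeta$, put
$$\bar\Psi=\frac1n\sum_i\Psi(\zeta_i),\qquad \hat S=\frac1n\sum_i\Psi(\zeta_i)\otimes\Psi(\zeta_i),\qquad \hat GB=\frac1n\sum_iL_B\Psi(\zeta_i).$$
With $\kappa=1/\log n$, let $\hat B$ minimize
$$\big\langle\bar\Psi-\hat GB,\ (\hat S+\kappa I)^{-1}(\bar\Psi-\hat GB)\big\rangle$$
over $B\in\mathcal M$, and let $\hat B=0$ if the minimizer is not unique. This is a regularized method of moments step of the kind studied by Carrasco and Florens (2000). Set $\tau(\zeta)=e^{\hat B}\cdot\hat o$ and
$$K(X^n)=\big\{x\in\mathbb R^d:(\hat x,\hat X^n)\sim(\tau(\zeta),\zeta)\text{ for some aligned }\zeta\big\}.\tag{3.2}$$
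Whether $x\in K(X^n)$ depends only on the order type of $(x,X^n)$. Finally, define
$$D^*(x,X^n)=HD(x,X^n)+\varepsilon\,\mathbf 1\big\{x\in K(X^n),\ HD(x,X^n)\ge1/3\big\}.\tag{3.3}$$

**REMARK 3.2.** The median $T_n^*$ keeps the breakdown guarantee that Donoho and Gasko (1992) obtained for the halfspace median. Let $F$ be as in part (ii), and add arbitrary points forming a fraction at most $\beta<1/3$ of the enlarged sample. Almost surely, $\theta$ still has halfspace depth at least $(1-\beta)/2-o(1)>1/3$. Every maximizer of (3.3) then has halfspace depth at least $1/3>\beta$, so it lies in the convex hull of the original data. The limiting addition breakdown point is therefore at least $1/3$.

### 3.3. Relative efficiency

Let $F$ have mean $\theta$ and covariance matrix $\Sigma$. If $\sqrt n(T_n-\theta)$ converges in distribution to $Z$, the asymptotic efficiency of $T_n$ relative to the mean is $ARE=d/E(Z'\Sigma^{-1}Z)$.

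**THEOREM 3.3.** *Let $F=N_d(\theta,\Sigma)$ with $d\ge2$, and let $T_n$ be a combinatorial median that is consistent for $\theta$ and for which $\sqrt n(T_n-\theta)$ has a limiting distribution.*

(i) *We have*
$$ARE\le\frac{2d+4}{2d+5},$$
*with equality for $T_n^*$.*

(ii) *Let $d_i$ be the sample Mahalanobis distance of $X_i$ from the mean $\bar X_n$, and let $\gamma_n=n^{-1}\sum_id_i^2(X_i-\bar X_n)$. Then*
$$T_n=\bar X_n-\frac{\gamma_n}{2d+4}+\frac{R_n^*}{\sqrt n},$$
*where $R_n^*$ is asymptotically independent of $\sqrt n(\bar X_n-\theta,\gamma_n)$. For $T_n^*$ it is $o_P(1)$.*

**REMARK 3.3.** (i) In the plane the bound is $8/9\approx0.889$. It lies between Zuo's simulated values, $0.77$ for the halfspace median and $0.91$ for a projection median, although those refer to $n\le60$. So some loss is inherent in ranks, but only about half of that observed for the halfspace median.

(ii) Up to standardization, $\gamma_n$ is the skewness vector of Móri, Rohatgi and Székely (1993). Part (ii) identifies the source of the loss: all these medians respond to the chance skewness of the sample, with the same coefficient. Putting $d=1$ formally gives Haldane's (1942) approximation, in which the median is the mean minus the third cumulant divided by six times the variance.

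(iii) In Example 2.2, combinatorial medians can reach the ordinary Cramér–Rao bound exactly when $\operatorname{Var}W=d$. This holds for $f(x)\propto e^{-\|x\|}$, where $W$ has the gamma distribution with shape $d$.

Hodges and Lehmann (1956) asked how inefficient a rank procedure can be at the least favorable distribution. For the univariate median, the infimum over symmetric distributions is zero. In higher dimensions the answer for elliptical distributions is as follows.

**THEOREM 3.4.** *Let $d\ge2$.*

(i) *At every absolutely continuous elliptical distribution with finite covariance, $T_n^*$ has $ARE\ge(1-1/d)^2$.*

(ii) *Let $F$ have density proportional to $(1-\|x\|^2)^m$ on the unit ball, where $m>-1$. Every combinatorial median that is consistent for $0$ and for which $\sqrt n\,T_n$ has a limiting distribution satisfies*
$$ARE\le\Big(1-\frac1{d+2m+2}\Big)^2.$$

Letting $m\downarrow-1$ shows that the constant in (i) cannot be improved by any such median.

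## 4. Concluding remarks

In a fixed dimension $d\ge2$, the price of using only the relative positions of the data is that of estimating location in the presence of an unknown projective map. Under central symmetry, only the $d$ skewing parameters of this map matter. At the normal distribution they cost a fraction $1/(2d+5)$ of the information.

The bound does not apply to estimators that use coordinates after ranking, such as depth-weighted means. Nor does it apply to signed-rank estimators, which rank distances.

The function $D^*$ shows what is possible and is not proposed as an algorithm, since (3.2) ranges over realizations of an order type. It would be of interest to find a simple counting depth with convex contours that attains or approaches the bound.

## APPENDIX: PROOFS AND AUXILIARY LEMMAS

**LEMMA A.1.** *Let $I_F(B)<\infty$, and let $f_t$ be the density on $\mathbb S$ of $e^{tB}\cdot\hat X$. Then $\{f_t\}$ is differentiable in quadratic mean at $t=0$ with score $s_B$. If $s_B=0$, then $f_t=f_0$ for all $t$.*

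PROOF. Put $s_t(z)=s_B(e^{-tB}\cdot z)$. Applying (2.3) to $\psi(e^{tB}\cdot z)$ gives $\frac d{dt}\int\psi f_t=\int\psi s_tf_t$. Hence $f_t=f_0+\int_0^ts_rf_r\,dr$, which proves the last claim. It also gives versions of $f_t(z)$ that are absolutely continuous in $t$ for almost every $z$.

Apply the chain rule to $\sqrt{f_t+\eta}$ and let $\eta\downarrow0$. Dominated convergence yields
$$\sqrt{f_t}-\sqrt{f_0}=\frac12\int_0^ts_r\sqrt{f_r}\,dr.$$
The curve $r\mapsto s_r\sqrt{f_r}$ is an orbit of the strongly continuous unitary group that the flow induces on $L^2(\mathbb S)$. It is therefore continuous, and the lemma follows. □

PROOF OF THEOREM 3.1. Fix $B$ with finite information and put $g_n=e^{B/\sqrt n}$. By Lemma A.1 and Theorem 7.2 of van der Vaart (1998), the log likelihood ratio of the law of $g_n\cdot X^n$ to that of $X^n$ is
$$\Delta_{n,B}-\tfrac12I_F(B)+o_P(1),\qquad \Delta_{n,B}=n^{-1/2}\sum_is_B(X_i).$$
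The two laws are mutually contiguous. So, with probability tending to one, all $g_n\cdot X_i$ lie in $\mathbb R^d$ and (2.1) applies.

Near $\theta$ we have $g_n\cdot x=x+n^{-1/2}v_B(x)+O(1/n)$, together with first derivatives. The Jacobian of $g_n$ along any affine subspace is thus $1+O(n^{-1/2})$. If a convex set lies within $\rho\le1$ of $\theta$, it follows that $g_n$ moves its centroid by $n^{-1/2}v_B(\theta)+O(\rho n^{-1/2}+n^{-1})$. By consistency,
$$\sqrt n\big(T(g_n\cdot X^n)-\theta\big)=\sqrt n(T_n-\theta)+v_B(\theta)+o_P(1).$$

Take a subsequence along which $\sqrt n(T_n-\theta)$ and all the $\Delta_{n,B}$ converge jointly, say to $Z$ and $\Delta_B$. Le Cam's third lemma [van der Vaart (1998), Theorem 6.6] gives
$$E\exp\big\{iu'Z+\Delta_B-\tfrac12I_F(B)\big\}=e^{iu'v_B(\theta)}Ee^{iu'Z}.$$
Both sides extend to entire functions on the complexification of the space $\{B:I_F(B)<\infty\}$. Choose $B_u$ with score $u'\xi$. Then $u'v_{B_u}(\theta)=u'\mathcal Vu$ and
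$$I_F(B-B_u)=I_F(B)-2u'v_B(\theta)+u'\mathcal Vu.$$
Let $R$ be the limit of $R_n$, so that $u'R=u'Z-\Delta_{B_u}$. Replacing $B$ by $i(B-B_u)$, we obtain
$$E\exp\{iu'R+i\Delta_B\}=\big(e^{u'\mathcal Vu/2}Ee^{iu'Z}\big)\,e^{-I_F(B)/2}.$$
The right side factors, which proves (i).

For (ii), take a subsequence attaining the lower limit, which we may assume finite. Along it $\sqrt n\,u'(T_n-\theta)$ is tight. The same argument applies to this scalar, and Fatou's lemma completes the proof. □

For $y\in\mathbb R^d$, let $\pi(y)\in\mathbb S$ be the unit vector proportional to $(1,e^{y_1},\dots,e^{y_d})'$. Step 1 of the next proof adapts ideas from the stability theory of Cauchy's equation [Hyers (1941)] and from linearity testing [Blum, Luby and Rubinfeld (1993)].

**LEMMA A.2.** *Let $U_1,\dots,U_N$ be independent and uniform on $[-7,7]^d$, $d\ge2$. There are $\epsilon,C_0>0$, depending only on $d$, such that the following holds with probability tending to one. If a configuration $z$ includes $e_0,\dots,e_d$ and all but at most $\epsilon N$ of the points $\pi(U_i)$, and if $w\sim z$, then*
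$$\max_i\|g\cdot w_i-z_i\|\le C_0(\log N)/N$$
*for some projective map $g$.*

PROOF. The constants $c,C,r_0$ below depend only on $d$, and $\epsilon$ is chosen small after them. Take $N$ large and put
$$k=\lfloor\epsilon^3N/\log N\rfloor,\quad\delta=1/k,\quad\Lambda=\{-7k,\dots,7k-1\},\quad\Omega=\pi\big([-\tfrac12,\tfrac12]^d\big).$$
Let $r_0$ be so small that the $r_0$-neighborhood of $\Omega$ in $\mathbb S$ lies in $\pi([-1,1]^d)$. It is decreased further in Steps 2 and 3. We work on the following two events.

(E1) For all $p\ne q$ in $\{1,\dots,d\}$ and every set of the form
$$\{(j,l)\in\Lambda^2:\alpha(j)-\beta(l)\le\gamma(j-l)\},$$
with arbitrary real functions $\alpha,\beta,\gamma$, the fraction of pairs $(\lfloor kU_{ip}\rfloor,\lfloor kU_{iq}\rfloor)$ in the set is within $\epsilon$ of its relative size.

(E2) For every unit vector $v$, every $\omega\in\Omega\cap v^\perp$ and $t\in\{\delta,1\}$, the set
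$$\{\zeta\in\mathbb S:|v'\zeta|\le t,\ \|\zeta-\omega\|\le r_0\}$$
contains at least $ctN$ of the points $\pi(U_i)$.

The sets in (E1) are determined by the signs of $O(k^2)$ linear forms in $O(k)$ variables. There are thus at most $e^{Ck\log k}\le e^{C\epsilon^3N}$ of them. By Hoeffding's inequality, each fails with probability at most $2e^{-2\epsilon^2N}$. Each set in (E2) contains one of $N^C$ fixed sets of probability at least $2ct$, obtained by discretizing $v$ and $\omega$. Since $\delta N\ge\epsilon^{-3}\log N$, Chernoff's bound applies. For small $\epsilon$, both events therefore have probability tending to one.

*Step 1. Most points are related by a power map.* The counterparts in $w$ of $e_0,\dots,e_d$ admit all sign vectors, so they are linearly independent. After a projective map, they are $e_0,\dots,e_d$. The signs of the coordinate forms then show that the counterpart of $\pi(U_i)$, when this point is present, is $\pi(y_i)$ for some $y_i\in\mathbb R^d$.

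Put $U_{i0}=y_{i0}=0$. For $p\neq q$, the form $\zeta\mapsto\zeta^p-e^{U_{ip}-U_{iq}}\zeta^q$ is positive at $e_p$ and negative at $e_q$. It vanishes at $\pi(U_i)$ and at the other basis vectors. A form with the same signs on $w$ must be a positive multiple of $\zeta^p-e^{y_{ip}-y_{iq}}\zeta^q$. Hence, as $i$ varies, the numbers $U_{ip}-U_{iq}$ and $y_{ip}-y_{iq}$ are ordered in the same way. So there are strictly increasing functions $\phi_p,\chi_{pq}$ on $\mathbb R$ with
$$y_{ip}=\phi_p(kU_{ip}),\qquad\phi_p(kU_{ip})-\phi_q(kU_{iq})=\chi_{pq}(kU_{ip}-kU_{iq})$$
for $1\le p\ne q\le d$.

By monotonicity, $(j,l)=(\lfloor kU_{ip}\rfloor,\lfloor kU_{iq}\rfloor)$ satisfies
$$\phi_p(j)-\phi_q(l+1)\le\chi_{pq}(j-l+1),\qquad\chi_{pq}(j-l-1)\le\phi_p(j+1)-\phi_q(l).$$
By (E1) and a shift of indices,
$$\chi_{pq}(j-l-2)\le\phi_p(j)-\phi_q(l)\le\chi_{pq}(j-l+2)$$
for all but $C\epsilon k^2$ pairs in $\Lambda^2$.

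Write $\nabla_h\phi(j)=\phi(j+h)-\phi(j)$ and $J=\{-3k,\dots,3k\}$. Use the right inequality at $(j+h,l+h+4)$ and the left one at $(j,l)$. For every integer $|h|\le3k$ we get
$$\nabla_h\phi_p(j)\le\nabla_{h+4}\phi_q(l)\quad\text{for all but }C\epsilon k^2\text{ pairs }(j,l)\in J^2.\tag{A.1}$$

Let $m(h)$ be the median of $\nabla_h\phi_1(j)$ over $j\in J$. It is strictly increasing in $h$, and $m(0)=0$. If $q\ne1$ and $\nabla_h\phi_q(l)$ lies outside $[m(h-4),m(h+4)]$, then an instance of (A.1) comparing $\phi_q$ with $\phi_1$ fails for half of the $j\in J$. This can happen for at most $C\epsilon k$ values of $l$. Comparing $\phi_1$ with $\phi_2$ in turn, we obtain, for all $p$ and $|h|\le3k-8$,
$$m(h-8)\le\nabla_h\phi_p(j)\le m(h+8)\quad\text{for all but }C\epsilon k\text{ values }j\in J.\tag{A.2}$$

Now $\nabla_{h+h'}\phi_1(j)=\nabla_h\phi_1(j)+\nabla_{h'}\phi_1(j+h)$. Choose $|j|\le k/2$ for which (A.2) applies to all three terms. After shifting $h$ and $h'$ by $\pm8$, this gives
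$$m(h+h'-24)\le m(h)+m(h')\le m(h+h'+24)$$
whenever $|h|,|h'|,|h+h'|\le9k/4$. Put $m_0=m(48)>0$. Taking $h'=48$ yields
$$m(h+24)\le m(h)+m_0\le m(h+72).$$
Consequently $|m(h+h')-m(h)-m(h')|\le m_0$ for $|h|,|h'|,|h+h'|\le2k$. Also, $\mu=m(2k)/(2k)$ is at least $m_0/100$.

Let $e(h)=m(h)-\mu h$ and $e^*=\max_{0\le h\le k}|e(h)|$. Since $|e(h)+e(2k-h)|\le m_0$, we have $|e|\le e^*+m_0$ on $[0,2k]$. Since $|e(2h)-2e(h)|\le m_0$, it follows that $e^*\le2m_0$. Using $|e(h)+e(-h)|\le m_0$, we get $|e|\le4m_0$ on $[-2k,2k]$.

Thus (A.2) gives $|\phi_p(j')-\phi_p(j)-\mu(j'-j)|\le C\mu$ for all but $C\epsilon k^2$ integer pairs in $[-k,k]^2$. Fixing a suitable $j$, we find constants $c_p$ such that
$$|\phi_p(j')-\mu j'-c_p|\le C\mu\quad\text{for all but }C\epsilon k\text{ integers }|j'|\le k.$$
A positive diagonal map applied to $w$ removes the $c_p$. Put $\lambda=k\mu>0$.

Among the points $\pi(U_i)$ with $U_i\in[-1,1]^d$, call one *good* if it is present in $z$ and
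$$\|y_i/\lambda-U_i\|\le C\delta.\tag{A.3}$$
Call the others *bad*. Every set $\Lambda_1\times\Lambda$ with $\Lambda_1\subset\Lambda$ is covered by (E1). By this and the monotonicity of the $\phi_p$, at most $C\epsilon N$ points are bad.

*Step 2. The power is nearly one.* Use the coordinates $(s,t)=(\zeta^1/\zeta^0,\zeta^2/\zeta^0)$. The *slab* of a hyperplane with unit normal $v$ is $\{\zeta:|v'\zeta|\le\delta\}$. Let $C_1$ be a large constant, and consider the slabs of the three hyperplanes $s+t=r$ and $s+t=r\pm C_1\delta$.

A given bad point lies in one of them only for a set of $r$ of length $C\delta$. So for some $r\in[1.99,2.01]$ they contain at most $C\epsilon\delta N$ bad points. By (E2), the first slab contains good points with $(s,t)$-coordinates $P_1,P_2$ near $(r/2\mp1/4,\,r/2\pm1/4)$. The other two contain good points with coordinates $P_+,P_-$ near $(r/2,r/2)$.

For $C_1$ large, the line through $P_1$ and $P_2$ passes below $P_+$ and above $P_-$. Its equation is $\alpha s+\beta t=1$ with $\alpha,\beta>0$. A form having on $w$ the signs that $\alpha\zeta^1+\beta\zeta^2-\zeta^0$ has on $z$ is a positive multiple of $\tilde\alpha\zeta^1+\tilde\beta\zeta^2-\zeta^0$, with $\tilde\alpha,\tilde\beta>0$.

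For each of the four points put $\tilde P=(e^{y_{i1}/\lambda},e^{y_{i2}/\lambda})$. By (A.3), $\|\tilde P-P\|\le C\delta$. The curve $t=Y(s)$ defined by $\tilde\alpha s^\lambda+\tilde\beta t^\lambda=1$ passes through $\tilde P_1$ and $\tilde P_2$, below $\tilde P_+$ and above $\tilde P_-$.

The function $Y$ is concave or convex. Using $\tilde P_+$ in the first case and $\tilde P_-$ in the second, we see that $Y$ is within $C\delta$ of its chord at a point near the middle. By concavity or convexity, it is then within $C\delta$ of the chord on the whole interval, and $dY/ds=-1+O(\delta)$ on the middle third. But
$$\log|dY/ds|=\log(\tilde\alpha/\tilde\beta)+(\lambda-1)\log\big(s/Y(s)\big),$$
and $\log(s/Y(s))$ varies by at least $c$ on the middle third. Hence $|\lambda-1|\le C\delta$. By (A.3), every good point is within $C\delta$ of its counterpart in $w$.

*Step 3. All points.* Choose $\rho\in(0,1)$, depending only on $d$, so that for every hyperplane through the origin, $\Omega$ contains a cap of radius $\rho$ whose center is at distance at least $\rho$ from it.

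Let $z_*\ne w_*$ be any corresponding points of $z$ and $w$. Put $u_1=(z_*-w_*)/\|z_*-w_*\|$, and let $u_2\perp u_1$ be a unit vector with $z_*+w_*\in\mathbb Ru_2$. Since $d\ge2$, some cap of radius $\rho$ in $\Omega$ has its center $\omega$ at distance at least $\rho$ from $\operatorname{span}(u_1,u_2)$. The vectors $u_1,u_2,\omega$ span a volume at least $\rho$. So there is a unit vector $v_0\perp u_2,\omega$ with $v_0'u_1\ge\rho$.

Put $\omega_1=\omega-(\omega'u_2)u_2$. For $|s|\le\rho^2/8$, let $v_s$ be the unit vector in the direction of $v_0+s\omega_1$. Then
$$v_s\perp u_2,\qquad v_s'u_1\ge\rho/2,\qquad|v_s'\omega|\le\rho^2/8.$$
On the cap $\mathcal C$ of radius $\rho^2/2$ about $\omega$ we have $\omega_1'\zeta\ge\rho^2/2$. A point of $\mathcal C$ therefore lies in the slab of $v_s$ only for a set of $s$ of length $C\delta$. Choose $v=v_s$ whose slab contains at most $C\epsilon\delta N$ bad points of $\mathcal C$.

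Within $3\rho^2/8$ of $\omega$, the set $v^\perp\cap\mathbb S$ contains $d$ points whose matrix has least singular value bounded below in terms of $d$ and $\rho$. Take $r_0$ small compared with this bound and with $\rho^2$. By (E2), there are good points in the slab within $r_0$ of each of them. These $d$ good points, and also their counterparts in $w$, have least singular value at least $c$ and lie within $C\delta$ of $v^\perp$. So the two hyperplanes they span have unit normals $v_z$ and $v_w$ within $C\delta$ of $v$.

A form having on $w$ the signs that $v_z$ has on $z$ must be a multiple of $v_w$. The multiple is positive, because by (E2) with $t=1$ some good point is at distance at least $\rho/2$ from $v^\perp$. Thus $v_z'z_*$ and $v_w'w_*$ have the same sign. On the other hand,
$$v'z_*=-v'w_*\ge\rho\|z_*-w_*\|/4.$$
Hence $\|z_*-w_*\|\le C\delta$. □

PROOF OF PROPOSITION 3.1. Choose a set $H$ of positive Lebesgue measure on which the density of $F$ is bounded away from zero. Take a small ball $\mathcal B$ about a Lebesgue density point of $H$. Inside it take $d+1$ balls of fixed relative size, placed so that any choice of one point $x_p$ from each spans a simplex of volume at least $c|\mathcal B|$.

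Let $A$ have columns $(1,x_p')'$, and let $\nu_A$ be the law of $A\cdot\pi(U_1)$. Then $A\cdot e_p=\hat x_p$. The law $\nu_A$ lives on the simplex and has density at most $C/|\mathcal B|$. If $\mathcal B$ is small enough, each of the $d+1$ balls therefore has positive probability, and $\nu_A(H^c)\le\epsilon/2$ for every choice of the $x_p$. Moreover, $F\ge p_0\,\nu_A(\cdot\mid H)$ for some $p_0>0$ that does not depend on the choice.

With probability tending to one, the first half of the sample meets all $d+1$ balls. Condition on this half and use it to choose $A$. A binomial number of the remaining observations, with success probability $p_0$, may be regarded as draws from $\nu_A(\cdot\mid H)$. With probability tending to one, this number exceeds $N=\lfloor p_0n/4\rfloor$.

We can thus couple the sample with independent uniform $U_1,\dots,U_N$ so that, with probability tending to one, every $A\cdot\pi(U_i)$ falling in $H$ is an observation and at most $\epsilon N$ fall outside $H$. Apply Lemma A.2 to $A^{-1}\cdot z$. The Lipschitz constant of $A$ on $\mathbb S$ is bounded over all choices of the $x_p$, and the result follows. □

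The next proof uses the following theorem of Tyler (1987), in the form given by Dümbgen and Tyler (2005).

(T) *Suppose that a distribution on $\mathbb S$ gives mass less than $\dim(V)/(d+1)$ to every linear subspace $V$ with $0<\dim V\le d$. Then some projective map makes it isotropic. The matrix of this map is unique up to a positive factor and left multiplication by an orthogonal matrix.*

This applies to $F$. For $n>d+1$ it applies almost surely to every $w\sim\hat X^n$, since any $d+1$ points of such a configuration are linearly independent.

PROOF OF THEOREM 3.2. We treat the two parts together. Write $GB=EL_B\Psi(\hat X)$ and $S=E[\Psi(\hat X)\otimes\Psi(\hat X)]$.

*Step 1. The ingredients.* We arrange that $o=\theta$, that $E\Psi(\hat X)=0$, and that the following hold.

(a) For $B\in\mathcal M$, $I_F(B)=\sup_{h\in\mathcal H}\{2\langle h,GB\rangle-\langle h,Sh\rangle\}$.

(b) $G$ is injective on $\mathcal M$, and $\mathcal M$ has a complement $\mathcal K$ on which $GB=0$ and $v_B(\theta)=0$.

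(c) There is a compact group $\Gamma$ of matrices that fix $\theta$, preserve alignment and leave $\mathcal M$ invariant under conjugation. For $\gamma\in\Gamma$, $\Psi(\gamma\cdot z)$ is obtained from $\Psi(z)$ by a linear isometry of $\mathcal H$.

Property (c) implies $\tau(\gamma\cdot\zeta)=\gamma\cdot\tau(\zeta)$.

For part (ii), affine equivariance allows us to take $\theta=0$. If $g$ makes $F$ isotropic, so does $g\sigma$. By (T), $g'g$ commutes with $\sigma$. Hence $(g'g)^{1/2}$ is block diagonal and acts as a linear map of $\mathbb R^d$. We may therefore assume that $\hat X$ is isotropic. Its mean is a positive multiple of $e_0$.

Let $\Gamma$ consist of the orthogonal matrices fixing $e_0$. Then (c) holds. By (T), any projective map preserving $F$ is given by a matrix in $\Gamma$. In particular, $0$ is admissible.

Call a function on $\mathbb S$ odd or even according to its behavior under $\sigma$. Odd functions have mean zero. The operator $L_B$ reverses parity for $B\in\mathcal M$. It preserves parity for $B$ in the space $\mathcal K$ of block diagonal matrices, so $G$ vanishes on $\mathcal K$, as does $v_B(0)$. For $B\in\mathcal M$, only odd $\psi$ are needed in (2.2). The functions $\langle h,\Psi\rangle$ are smooth and odd, and they are $C^1$-dense among such functions. This gives (a). If $B\in\mathcal M$ and $GB=0$, then $I_F(B)=0$, so the flow preserves $F$. Thus $B$ is block diagonal, and $B=0$. This gives (b).

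For part (i), let $g_F$ make $F$ isotropic, and put
$$o=\theta,\qquad\mu_F=E\Phi(g_F\cdot\hat X),\qquad\Psi(z)=\Phi(g_F\cdot z)-\mu_F.$$
Call $\zeta$ aligned if $g_F\cdot\zeta$ is isotropic and $\|\bar\Psi\|\le n^{-1/2}\log n$. Let $\Gamma$ consist of the matrices with determinant $\pm1$ that preserve $F$. By (T), and since moments determine a distribution on $\mathbb S$, the group $\Gamma_0=g_F\Gamma g_F^{-1}$ is the compact group of orthogonal $O$ with $U_O\mu_F=\mu_F$.

By the density of polynomials, the identity in (a) holds for all $B$. So $\mathcal K=\ker G$ consists of the generators of flows preserving $F$, and $v_B(\theta)=0$ on $\mathcal K$ by admissibility. Take for $\mathcal M$ a complement of $\mathcal K$ that is invariant under conjugation by $\Gamma$. Then (a)–(c) hold. Define $K(X^n)$ by (3.2), and use its indicator as the depth function.

*Step 2. Alignment.* Put $\eta_n=n^{-1/2}\log n$. All estimates below are uniform over configurations $w\sim\hat X^n$ with $\max_i\|w_i-\hat X_i\|\le\eta_n^2$. We claim that, with probability tending to one, each such $w$ has an aligned projective image. We claim also that every $g$ for which $g\cdot w$ is aligned is a positive multiple of
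$$\gamma e^B,\qquad\gamma\in\Gamma,\quad\|B\|\le C\eta_n.\tag{A.4}$$

Put $g_F=I$ in part (ii), and let $Y=g_F\cdot\hat X$. On symmetric matrices $A$ of trace zero, consider the map
$$A\mapsto E\big[(e^A\cdot Y)(e^A\cdot Y)'\big]-I/(d+1).$$
Its derivative at $0$ has the quadratic form $2E[\|AY\|^2-(Y'AY)^2]$. This is positive for $A\ne0$, by absolute continuity. The corresponding map for the empirical distribution of $g_F\cdot w$ differs from it at $0$ by $O_P(n^{-1/2})$, in value and in derivative, and has bounded second derivatives near $0$. By the inverse function theorem, $e^Ag_F\cdot w$ is isotropic for some $A=O_P(n^{-1/2})$. By (T), $g_Fg\cdot w$ is isotropic exactly when $g_Fg$ is a positive multiple of $Oe^Ag_F$ with $O$ orthogonal.

In part (ii), the mean of $e^A\cdot w$ is within $O_P(n^{-1/2})$ of $E\hat X$. So alignment holds for some $O$, and it forces $O$ to be within $O_P(n^{-1/2})$ of $\Gamma$.

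In part (i), the mean of $\Phi(e^Ag_F\cdot w_i)$ is $\mu_F+O_P(n^{-1/2})$. So, with probability tending to one, $O=I$ gives alignment, and alignment forces $\|U_O\mu_F-\mu_F\|\le2\eta_n$. The smooth orbit map $O\mapsto U_O\mu_F$ induces an embedding of the compact quotient of the orthogonal group by $\Gamma_0$. Hence $O$ is within $C\eta_n$ of $\Gamma_0$. This proves the claim in both cases.

*Step 3. Expansion.* Let $x\in K(X^n)$, with $\zeta$ as in (3.2). Apply Proposition 3.1 to $(\hat x,\hat X^n)$. It gives $g$ such that $w=g^{-1}\cdot\zeta$ is within $\eta_n^2$ of $\hat X^n$ and $g^{-1}\cdot\tau(\zeta)$ is within $\eta_n^2$ of $\hat x$. By (A.4) and (c), we may suppose that $g=e^B$ with $\|B\|\le C\eta_n$.

Let $\Psi_n=n^{-1}\sum_i\Psi(\hat X_i)$. Averages of bounded i.i.d. Hilbert-valued variables differ from their means by $O_P(n^{-1/2})$. Taylor expansion therefore gives
$$\bar\Psi=\Psi_n+GB+O_P(\eta_n^2),\qquad\|\hat G-G\|+\|\hat S-S\|=O_P(\eta_n).$$
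Let $G_0$ be the restriction of $G$ to $\mathcal M$, and put
$$Q_\kappa=(S+\kappa I)^{-1},\qquad J_\kappa=G_0^*Q_\kappa G_0,\qquad H_\kappa=J_\kappa^{-1}G_0^*Q_\kappa.$$
For $\kappa\le1$ we have $\|Q_\kappa\|\le1/\kappa$ and, by (b), $J_\kappa\ge J_1>0$. So $\|H_\kappa\|\le C/\kappa$. The sample analogue $\hat H$ exists with probability tending to one and differs from $H_\kappa$ by $O_P(\kappa^{-3}\eta_n)$. Also, $H_\kappa G$ is the projection onto $\mathcal M$ along $\mathcal K$. Thus
$$\hat B=\hat H\bar\Psi=H_\kappa\Psi_n+H_\kappa GB+O_P(\kappa^{-3}\eta_n^2).$$

As a point of $\mathbb R^d$,
$$e^{-B}e^{\hat B}\cdot\hat\theta=\theta+v_{\hat B-B}(\theta)+O(\|B\|^2+\|\hat B\|^2).$$
Since $B-H_\kappa GB\in\mathcal K$, we conclude from (b) that
$$\sup_{x\in K(X^n)}\Big\|x-\theta-\frac1n\sum_{i=1}^n\xi_\kappa(X_i)\Big\|=O_P\Big(\frac{\log^5n}{n}\Big),\qquad\xi_\kappa(x)=v_{H_\kappa\Psi(\hat x)}(\theta).\tag{A.5}$$
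The same calculation with $w=\hat X^n$ shows that $g^{-1}\cdot\tau(g\cdot\hat X^n)$ lies in $\mathbb R^d$ when $g\cdot\hat X^n$ is aligned. So $K(X^n)$ is nonempty with probability tending to one.

*Step 4. The influence function.* Since $Q_\kappa SQ_\kappa\le Q_\kappa$, we have $H_\kappa SH_\kappa^*\le J_\kappa^{-1}$. Therefore
$$E(u'\xi_\kappa)^2\le\sup_{B\in\mathcal M}\big\{2u'v_B(\theta)-\langle B,J_\kappa B\rangle\big\}.\tag{A.6}$$
By (a), as $\kappa\downarrow0$,
$$\langle B,J_\kappa B\rangle=\sup_h\big\{2\langle h,GB\rangle-\langle h,Sh\rangle-\kappa\|h\|^2\big\}\uparrow I_F(B).$$
The maximizers in (A.6) are bounded, because $J_\kappa\ge J_1$. Let $B_0$ be a limit point. For each fixed $\kappa'>0$, the limit of the right side of (A.6) is at most $2u'v_{B_0}(\theta)-\langle B_0,J_{\kappa'}B_0\rangle$. Letting $\kappa'\downarrow0$ and using (2.4), we get $\limsup E(u'\xi_\kappa)^2\le u'\mathcal Vu$.

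On the other hand, (2.3) and (b) give, for every projective score,
$$E[\xi_\kappa s_B]=v_{H_\kappa GB}(\theta)=v_B(\theta)=E[\xi s_B].$$
So the components of $\xi_\kappa-\xi$ are orthogonal to those of $\xi$, and
$$E\|\xi_\kappa-\xi\|^2=E\|\xi_\kappa\|^2-\operatorname{tr}\mathcal V\to0.$$
Both functions have mean zero. We may thus replace $\xi_\kappa$ by $\xi$ in (A.5), at the cost of an error $o_P(n^{-1/2})$.

*Step 5. The median.* The sample halfspace depth converges uniformly to the population one, by the Glivenko–Cantelli theorem for halfspaces. The latter is continuous because $F$ is absolutely continuous.

In part (i), $\theta$ has positive depth. So, with probability tending to one, $K(X^n)$ lies in the convex hull of the data and $M_n=K(X^n)$.

In part (ii), the population depth has maximum $1/2$, attained at $\theta$. So $D^*\ge1/2+\varepsilon-o_P(1)$ on $K(X^n)$ and $D^*\le1/2+o_P(1)$ elsewhere. Hence $M_n\subset K(X^n)$ with probability tending to one.

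In both cases the expansion (A.5) passes to the convex hull of $M_n$ and so to its centroid. □

PROOF OF THEOREM 3.3. By affine equivariance, take $\theta=0$ and $\Sigma=I_d$. Part (i) follows from (2.6) and Theorems 3.1 and 3.2.

For (ii), expand $\gamma_n$ in the sample mean and covariance. The covariance contributes nothing at first order, because third moments vanish. The mean contributes $-E(\|X\|^2I_d+2XX')\bar X_n=-(d+2)\bar X_n$. Thus
$$\gamma_n=\frac1n\sum_i(\|X_i\|^2-d-2)X_i+o_P(n^{-1/2}).$$
The components of $x$ and of $(\|x\|^2-d-2)x$ are projective scores. The claim now follows from (2.6) and the same two theorems. □

PROOF OF THEOREM 3.4. (i) We may take $F$ spherical about $0$. Put $r=\|X\|$ and $s=Er^2$, so that $\Sigma=(s/d)I_d$. By (2.4) and Theorem 3.2, it suffices to show that
$$I_F(B_{a,b})\ge\frac{(d-1)^2}{ds}\|b\|^2.\tag{A.7}$$
By spherical symmetry and convexity, removing the component of $a$ orthogonal to $b$ does not increase the left side. So assume that $\|b\|=1$ and $a=\lambda b$, and write $v=v_{a,b}$.

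We use test functions $\psi(x)=h(r)\,b'x/r$. For these, averaging over directions gives
$$d\,E\big[2v'\nabla\psi-\psi^2\big]=E\Big[2(1+\lambda r^2)\frac{dh}{dr}+2(d-1)\frac hr-h^2\Big].\tag{A.8}$$
If $\lambda\ge0$, take $h(r)=dr/s$. Then (A.8) is at least $d^2/s$.

If $\lambda<0$, rescale $X$ and $(a,b)$ so that $\lambda=-1$ and $\|b\|=1$; this does not affect (A.7). With $c=(d-1)/s$, take
$$h(r)=cr\quad(r<1),\qquad h(r)=(d-1)/r\quad(r>1).$$
The first term in the integrand of (A.8) is nonnegative on both ranges. The other two sum to $2(d-1)c-c^2r^2$ for $r<1$. For $r>1$ they sum to $(d-1)^2/r^2$, which is at least that expression. So (A.8) is at least $2(d-1)c-c^2s=(d-1)^2/s$.

It remains to justify these test functions in (2.2). Multiply them by smooth radial cutoffs near infinity and, in the second case, near $r=1$. A cutoff on $R\le r\le2R$ changes the integrand by $O(r^2)\mathbf 1\{r\ge R\}$, whose mean tends to zero. A cutoff on $|r-1|\le\eta$ has derivative $O(1/\eta)$, which is multiplied by $1-r^2=O(\eta)$. It thus changes the integrand by a bounded amount on a set of vanishing probability. This proves (A.7).

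(ii) Here $\Sigma=I_d/(d+2m+2)$. Take $\|b\|=1$ and $v(x)=b-(b'x)x$. The radial component of $fv$ is $O((1-r^2)^{m+1})$, so integration by parts leaves no boundary term. The score is
$$-\operatorname{div}(fv)/f=(d+2m+1)\,b'x,$$
and the information is $(d+2m+1)^2/(d+2m+2)$. Restricting (2.4) to multiples of $B_{-b,b}$ gives
$$b'\mathcal Vb\ge\Big(\frac{d+2m+2}{d+2m+1}\Big)^2b'\Sigma b.$$
Theorem 3.1 completes the proof. □
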